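# The optimal error constant of weighted $\ell_1$-minimization for sparse polynomial chaos expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much weighted $\ell_1$-minimization can amplify noise under a restricted isometry condition. For arbitrary positive weights, any support, any order $k$ and any isometry constant $\delta$, we give a scalar formula $\Gamma_k$ such that the optimal error constant $K_k$ satisfies $\Gamma_{k+1}\le\sqrt{1+\delta}\,K_k\le\Gamma_{k-1}$. The formula describes the actual minimizer. It can be smaller, by a factor approaching $6.66$, than any bound that uses only the feasibility and objective value of the minimizer. It also gives the order of restricted isometry needed for recovery, to within one. Two examples illustrate the result.

**Keywords:** Compressive sampling; Polynomial chaos; Weighted $\ell_1$-minimization; Restricted isometry; Optimal constants

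## 1. Introduction

When each run of a simulation is expensive, the effect of uncertain inputs $\Xi$ on an output $u(\Xi)$ must be inferred from few samples. A common approach expands $u$ in $P$ orthonormal polynomials $\psi_j$, called a polynomial chaos (PC) basis, and exploits the sparsity of the coefficients [1]. Given $N$ samples, let $\Psi_{ij}=\psi_j(\xi^{(i)})$ and $u_i=u(\xi^{(i)})$. Prior knowledge of the coefficients enters through weights $W=\operatorname{diag}(w_j)$ in the problem

$$\min_c\ \|Wc\|_1\quad\text{subject to}\quad\|\Psi c-u\|_2\le\epsilon.\tag{1}$$

The restricted isometry constant (RIC) $\delta_k$ of $\Psi$ is the least $\delta$ such that
$$(1-\delta)\|x\|_2^2\le\|\Psi x\|_2^2\le(1+\delta)\|x\|_2^2$$
for all $k$-sparse $x$.

Let $c_0$ be feasible for (1) and supported on a set $\mathcal C$ of size $s$, and let $c_1$ solve (1). Extending [2], Peng, Hampton and Doostan [3, Theorem 3.1] state that $\delta_{3s}+3\delta_{4s}<2$ implies

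$$\|c_0-c_1\|_2\le K\epsilon,\tag{2}$$

where $K$ depends on $s$, $\max_{\mathcal C}w_j$ and $\min_{\mathcal C^c}w_j$. A restriction on the weights is implicit there; see Remark 4.2.

For equal weights, the sharp condition on $\delta_{ts}$ was found by Cai and Zhang [4] for $t\ge4/3$ and by Zhang and Li [5] for $t<4/3$. It was recently extended to the LASSO [6]. Weights with two values are treated in [7, 8], and the condition of [8] is sharp in part of its range. For general weights, the closest results are the sufficient conditions of Needell, Saab and Woolf [9] and Chen and Ge [10]. Weighted isometry conditions and general regularizers are studied in [11, 12].

The error bounds for the constrained problem in these works use two facts: $c_1$ is feasible, and its objective value is at most that of $c_0$. In this work we use the full optimality conditions and find the best constant in (2), for all weights and supports, up to a shift of one in the order of the RIC. Remark 4.1 shows that the two facts alone cannot give this constant.

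Section 2 states the problem and the formula. Section 3 proves the main result, Theorem 3.1, and derives the recovery threshold. Section 4 works out two examples.

## 2. Problem Statement and Solution Approach

### 2.1. The optimal constant

Fix $\delta\in(0,1)$, positive weights, and a nonempty set $\mathcal C$. Number the indices so that $\mathcal C=\{1,\dots,s\}$ and $w_{s+1}\le\dots\le w_P$.

Let $K_k\in[0,\infty]$ be the supremum of $\|c_0-c_1\|_2/\epsilon$ over all real matrices $\Psi$ with $P$ columns and $\delta_k\le\delta$, all $u$ and $\epsilon>0$, all feasible $c_0$ supported on $\mathcal C$, and all solutions $c_1$ of (1). Set

$$\rho=\frac{2\delta}{1+\delta},\qquad \ell_j=\begin{cases}w_j,&j\in\mathcal C,\\-w_j,&j\notin\mathcal C.\end{cases}$$

Unmarked norms are Euclidean. Inequalities, maxima, quotients and positive parts of vectors are taken entrywise.

### 2.2. Rank-one perturbations of the identity

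Let $V_k$ be the compact convex set of vectors $v\ge0$ whose $k$ largest squared entries sum to at most $\rho$. If $v\in V_k$ and $\|v\|\le1$, then

$$\Psi_v=\sqrt{1+\delta}\,(I-vv^T)^{1/2}$$

has $\delta_k\le\delta$. With $\|v\|=1$, such matrices provide the counterexamples and necessary conditions of [4, 13, 14]. We show that, up to the shift in order, those with $\|v\|<1$ produce the largest errors.

For $p\in[0,1]^P$, write $\langle x,y\rangle_p=\sum_jp_jx_jy_j$ and $\|x\|_p^2=\langle x,x\rangle_p$. One may read $p_j$ as the fraction of coordinate $j$ that is present. For $v\ge0$ with $\|v\|_p>0$, define

$$R(\mu)=\frac{\|(v+\mu\ell)_+\|_p}{\|v\|_p},\qquad
\vartheta(p,v)=\frac\pi2+\arccos\min_{\mu\ge0}R(\mu)-\arccos\min_{\mu\le0}R(\mu).\tag{3}$$

The function $R^2$ is convex, differentiable and piecewise quadratic. It equals $1$ at $0$, where its slope has the sign of $\langle\ell,v\rangle_p$. Hence at least one arccosine vanishes, and $\vartheta\le\pi/2$ exactly when $\langle\ell,v\rangle_p\ge0$.

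The angle $\vartheta$ is unchanged by scaling $v$. It does not increase if $R$ is raised on $\mu>0$ and lowered on $\mu<0$. We also record that

$$\|(v+\mu\ell)_+\|_p\,\|h\|_p\ge\langle v,h\rangle_p\qquad\text{if }\mu\ge0,\ h\ge0,\ \langle\ell,h\rangle_p\ge0.\tag{4}$$

For $m\in[0,1)$ and $\vartheta\in[0,\pi]$, let $\alpha=\alpha(m,\vartheta)\in[0,\pi]$ be the polar angle of $(\cos\vartheta,\sqrt{1-m}\sin\vartheta)$. Set

$$L(\psi)=\Big(\frac{\cos^2\psi}{1-m}+\sin^2\psi\Big)^{1/2},\qquad
\Phi(m,\vartheta)=\max_{0\le\psi\le\pi/2}2\cos(\alpha-\psi)L(\psi).$$

### 2.3. The formula

For real $n\in[s,P]$ and $\gamma\ge0$, the *profile* $(n,\gamma)$ consists of

$$p^n_j=\min\{1,(n-j+1)_+\},\qquad x_j=\max\{1,\gamma\ell_j\}.$$

Put $X_\gamma=\sum_{j\in\mathcal C}(x_j^2-1)$ and $\vartheta_{n,\gamma}=\vartheta(p^n,x)$. Note that $\|x\|_{p^n}^2=n+X_\gamma$. Define

$$\Gamma_k=\sup\big\{\Phi(m,\vartheta_{n,\gamma}):\ s\le n\le P,\ \gamma\ge0,\ 0\le m<1,\ m(k+X_\gamma)\le\rho(n+X_\gamma)\big\}.\tag{5}$$

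The supremum is over three scalars, whatever the size of $P$.

## 3. Weighted $\ell_1$-minimization

### 3.1. Reduction to profiles

Given $p$ and $v$ with $m=\|v\|_p^2<1$, let

$$Q(h)=\|h\|_p^2-\langle v,h\rangle_p^2,\qquad
Q^*(\zeta)=\max_g\{2\langle\zeta,g\rangle_p-Q(g)\}=\|\zeta\|_p^2+\frac{\langle v,\zeta\rangle_p^2}{1-m}.$$

We also use $Q$ when $m=1$. The ratio

$$E(h,\zeta)=\frac{2\|h\|_p\langle\zeta,h\rangle_p}{Q(h)\sqrt{Q^*(\zeta)}}$$

will measure the noise amplification for an error $h$ and a dual vector $\zeta$. It is invariant under positive scaling of either argument. Let $\beta=\big((\sqrt5-1)/2\big)^{5/2}\approx0.3003$.

**Lemma 3.1.**

1. *$\Phi$ is continuous and nonincreasing in $\vartheta$. Also $\Phi(m,0)=2(1-m)^{-1/2}$ and $\Phi(m,\pi/2)\ge(1-m)^{-1/2}$.*
2. *If $\vartheta>\pi/2$, then $\sup_m\Phi(m,\vartheta)\le\beta|\tan\vartheta|+2$. If moreover $|\cos\vartheta|\le(\sqrt5-1)/2$, then $\sup_m\Phi(m,\vartheta)\ge\beta|\tan\vartheta|$.*
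3. *Let $h=v+\zeta$, with $\|\zeta\|_p>0$ and $\langle v,h\rangle_p>0$. Measure angles in $\langle\cdot,\cdot\rangle_p$, and define $\psi\in[0,\pi/2)$ by $\tan\psi=\tan\angle(v,h)/\sqrt{1-m}$. Then*
$$\|h\|_p=L(\psi)\sqrt{Q(h)},\qquad E(h,\zeta)=2\cos\big(\alpha(m,\angle(v,\zeta))-\psi\big)L(\psi).$$

*Proof.* The angle $\alpha$ increases with $\vartheta$, and $L$ is nonincreasing. When $\alpha$ is lowered to $\alpha'$, replacing $\psi$ by $\min\{\psi,\alpha'\}$ shows that $\Phi$ does not decrease.

Next, $0\le L(\psi)-\cos\psi/\sqrt{1-m}\le1$, and $\max_\psi2\cos(\alpha-\psi)\cos\psi=1+\cos\alpha$. Therefore
$$0\le\Phi(m,\vartheta)-\frac{1+\cos\alpha}{\sqrt{1-m}}\le2.$$
The remaining claims of part 1 follow from this and the definition.

For $\pi/2<\vartheta<\pi$, the number $c=-\cos\alpha$ ranges over $[|\cos\vartheta|,1)$ as $m$ varies, and
$$\frac{1+\cos\alpha}{\sqrt{1-m}}=|\tan\vartheta|\;c\sqrt{\frac{1-c}{1+c}}.$$
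The factor depending on $c$ has maximum $\beta$, attained at $c=(\sqrt5-1)/2$. Since $\Phi(m,\pi)=0$, this proves part 2.

For part 3, choose orthonormal coordinates in a plane, with $v$ on the positive first axis and $\zeta$, hence $h$, in the closed upper half-plane. With $Z=\operatorname{diag}(\sqrt{1-m},1)$ we have $Q(h)=\|Zh\|^2$ and $Q^*(\zeta)=\|Z^{-1}\zeta\|^2$. The polar angles of $Zh$ and $Z^{-1}\zeta$ are $\psi$ and $\alpha$, which gives both identities. ∎

In the next two lemmas, $A$ is a matrix satisfying

$$(1-\rho)\|x\|^2\le\|Ax\|^2\le\|x\|^2\quad\text{for all }(k+1)\text{-sparse }x,\tag{6}$$

and $M=I-A^TA$. Vectors are indexed by the columns of $A$.

The first lemma is a bilinear counterpart of the sparse polytope decomposition of [4]. Its right side is $\rho$ times the squared $k$-support norm [15] of $a+b$.

**Lemma 3.2.** *If $a,b\ge0$, then $4a^TMb\le\max_{v\in V_k}\langle v,a+b\rangle^2$.*

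*Proof.* Put $x=a+b$. If $x$ is $(k+1)$-sparse, then so is $a-b$, and
$$4a^TMb=x^TMx-(a-b)^TM(a-b)\le\rho\|x\|^2.\tag{7}$$
This proves the lemma when $x$ is $k$-sparse.

Otherwise, scale $a$ and $b$ together so that $\sum_j\min\{x_j,1\}=k$. Let $H=\{j:x_j\ge1\}$, let $T$ be its complement, and put
$$Y=\sum_Hx_j^2+\sum_Tx_j=\sum_Hx_j^2+k-|H|.$$
The vector $v=\sqrt{\rho/Y}\max\{x,1\}$ belongs to $V_k$, and $\langle v,x\rangle^2=\rho Y$. It remains to show $4a^TMb\le\rho Y$.

Vary $a$ on $T$, keeping its sum fixed and $0\le a_j\le1-b_j$. The linear function $a^TMb$ is maximized at a vertex $a'$. There $a'_j\in\{0,1-b_j\}$ for all but at most one $j\in T$.

Now vary $b$ on $\{j\in T:a'_j+b_j<1\}$, keeping its sum fixed and $0\le b_j\le1-a'_j$. Let $b'$ be a maximizing vertex, and put $x'=a'+b'$.

The entries of $x'$ on $T$ lie in $[0,1]$ and sum to the integer $k-|H|$. At most two are fractional. Thus $x'$ is $(k+1)$-sparse and $\|x'\|^2\le Y$. By (7), $4a^TMb\le4a'^TMb'\le\rho Y$. ∎

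The next lemma replaces $A$ by a rank-one model for the error and the dual vector simultaneously.

**Lemma 3.3.** *Let $h>0$ and $\zeta=A^Tr$. Suppose that $\langle v,\zeta\rangle_p\ne0$ whenever $0\le p\le1$, $v\in V_k$ and $\|v\|_p=1$. Then there are $0<p\le1$ and $v\in V_k$, with $\|v\|_p<1$, such that*
$$Q(h/p)+Q^*(\zeta)\le\|Ah\|^2+\|r\|^2.$$

*Proof.* With $B=\operatorname{diag}(1/p)-vv^T$, the left side equals
$$J(p,v)=h^TBh+\zeta^TB^{-1}\zeta.$$
It tends to infinity if some $p_j\to0$. By the hypothesis and compactness, it also tends to infinity if $\|v\|_p\to1$. So $J$ has a minimizer $(p,v)$. Put $g=B^{-1}\zeta$, $a=h+g$ and $b=h-g$.

The derivative of $J$ with respect to $1/p_j$ is $h_j^2-g_j^2=a_jb_j$. It is nonnegative at the minimizer, and it vanishes if $p_j<1$. Hence
$$a,b\ge0,\qquad\sum_ja_jb_j/p_j=\langle a,b\rangle.\tag{8}$$

The gradient of $J$ in $v$ is $-d$, where $d=\langle v,b\rangle a+\langle v,a\rangle b$. Since $V_k$ is convex,
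$$\max_{v'\in V_k}\langle v',d\rangle=2\langle v,a\rangle\langle v,b\rangle.\tag{9}$$

We claim that $a^TMb\le\langle v,a\rangle\langle v,b\rangle$. This is clear if $a=0$ or $b=0$, so suppose both are nonzero. If $v=0$, then for a strictly positive $v'\in V_k$,
$$J(p,\tau v')=J(p,0)-\tau^2\langle v',a\rangle\langle v',b\rangle+O(\tau^4),$$
which contradicts minimality. So $v\ne0$, and $\langle v,a\rangle+\langle v,b\rangle=2\langle v,h\rangle>0$. Then $d\ne0$, and both sides of (9) are positive. Lemma 3.2, applied to $\langle v,b\rangle a$ and $\langle v,a\rangle b$, now proves the claim.

The claim and (8) give
$$\|Ah\|^2-\|Ag\|^2=\langle a,b\rangle-a^TMb\ge a^TBb=h^TBh-g^TBg.$$
Also $\|r\|^2+\|Ag\|^2\ge2\langle\zeta,g\rangle=2g^TBg$. Adding the two inequalities completes the proof. ∎

**Lemma 3.4.** *If $p\in[0,1]^P$, $v\in V_k$ and $m=\|v\|_p^2\in(0,1)$, then $\Phi(m,\vartheta(p,v))\le\Gamma_k$.*

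*Proof.* We have $\vartheta_{s,\gamma}=0$. Taking $n=s$ and $\gamma\to\infty$ in (5) gives $\Gamma_k\ge2(1-\rho)^{-1/2}$, which settles the case $m\le\rho$.

Suppose $m>\rho$. Then the $k$th largest entry $\theta$ of $v$ is positive. Put
$$y=v/\theta,\qquad n=\sum_jp_j\min\{y_j^2,1\},\qquad X=\sum_jp_j(y_j^2-1)_+.$$
Then $m=\theta^2(n+X)$ and $\theta^2(k+X)\le\rho$. Choose $\gamma>0$ with $X_\gamma=X$. If $n\le s$, then $(s,\gamma,m)$ is allowed in (5), and we are done. Otherwise $(n,\gamma,m)$ is allowed, and it suffices to prove $\vartheta_{n,\gamma}\le\vartheta(p,y)$.

Let $i=\lceil n\rceil$, so that $\ell_i<0$. Fix $\mu\ne0$ with sign $\sigma$, and for $z\ge0$ define
$$F_j(z)=\sigma\Big[(z+\mu\ell_j)_+^2-(1+\mu\ell_i)_+^2\min\{z^2,1\}-(1+\mu/\gamma)_+(z^2-1)_+\Big].$$
The following hold for either sign of $\mu$.

- On $z>1$, $F_j'(z)=2\sigma[(z+\mu\ell_j)_+-(z+\mu z/\gamma)_+]$. So $x_j=\max\{1,\gamma\ell_j\}$ maximizes $F_j$ on $[1,\infty)$.
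- If $j\in\mathcal C$ and $0<z<1$, then $F_j'(z)=2\sigma[(z+\mu\ell_j)_+-(1+\mu\ell_i)_+^2z]\ge0$.
- If $j\notin\mathcal C$ and $0\le z\le1$, then $\ell_j\le z\ell_j$ gives $F_j(z)\le z^2F_j(1)$.
- $F_j(1)\ge0$ for $j\le i$, and $F_j(1)\le0$ for $j\ge i$.

Consequently,
$$\sum_jp_jF_j(y_j)\le\sum_j\big(F_j(x_j)\big)_+=\sum_jp_j^nF_j(x_j).$$
The last two terms of $F_j$ contribute equally to both ends, because $(p,y)$ and $(p^n,x)$ have the same $n$ and $X$. Thus
$$\sigma\|(y+\mu\ell)_+\|_p^2\le\sigma\|(x+\mu\ell)_+\|_{p^n}^2.$$
Since $\|y\|_p=\|x\|_{p^n}$, definition (3) gives $\vartheta_{n,\gamma}\le\vartheta(p,y)$. ∎

### 3.2. Optimal recovery guarantee

**Theorem 3.1.** *For all positive weights, every nonempty $\mathcal C$, every $\delta\in(0,1)$ and every integer $2\le k\le P$,*
$$\frac{\Gamma_{k+1}}{\sqrt{1+\delta}}\le K_k\le\frac{\Gamma_{k-1}}{\sqrt{1+\delta}}.$$
*The lower bound already holds for the matrices $\Psi_v$ and for data where (1) has a unique solution. If $\Gamma_{k-1}<\infty$ and $\delta_k\le\delta$, recovery is exact when $\epsilon=0$.*

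*Proof of the upper bound.* We shift the index and assume $\delta_{k+1}\le\delta$ and $\Gamma_k<\infty$.

*Step 1: nondegeneracy.* There is $\eta>0$ such that
$$Q(h)\ge\eta\|h\|_p^2\quad\text{whenever }v\in V_k,\ \|v\|_p\le1,\ h\ge0,\ \langle\ell,h\rangle_p\ge0.\tag{10}$$
Otherwise, (4) gives a sequence with $\|v\|_p\to1$ and $\limsup\vartheta(p,v)\le\pi/2$. Scaling $v$ down and using Lemma 3.4, we obtain $\Gamma_k\ge\Phi(m,\pi/2)$ for every $m<1$. This contradicts $\Gamma_k<\infty$.

Taking $h=v$ in (10) shows that $\langle\ell,v\rangle_p<0$ whenever $v\in V_k$ and $\|v\|_p=1$. So the hypothesis of Lemma 3.3 holds, on any set of columns, if $\zeta\le\lambda\ell$ for some $\lambda>0$.

Suppose $c_1\ne c_0$. Restrict vectors to $S=\operatorname{supp}(c_1-c_0)$, and put
$$h=|c_1-c_0|,\qquad A=\frac{\Psi_S\operatorname{diag}(\operatorname{sign}(c_1-c_0))}{\sqrt{1+\delta}},\qquad\epsilon'=\frac{\epsilon}{\sqrt{1+\delta}}.$$
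Then $A$ satisfies (6), $\|Ah\|\le2\epsilon'$, and $\|Wc_1\|_1\le\|Wc_0\|_1$ gives $\langle\ell,h\rangle\ge0$.

We have $Ah\ne0$. If not, apply Lemma 3.3 to $A_\tau=((1-\tau)A^TA+\tau I)^{1/2}$ and $r=\tau A_\tau^{-1}\ell$, where $0<\tau<1$. With (10), this gives $\eta\|h\|^2\le\tau(\|h\|^2+\|\ell\|^2)$, which fails for small $\tau$. In particular $\epsilon>0$, which proves the claim on exact recovery.

*Step 2: optimality conditions.* There are $r$ and $\lambda>0$ such that
$$\|r\|\le\epsilon',\qquad\zeta:=A^Tr\le\lambda\ell,\qquad\|Ah\|^2\le2\langle\zeta,h\rangle.\tag{11}$$
If $c_1=0$, then $S\subseteq\mathcal C$, and we take $r=Ah/2$ and $\lambda$ large.

If $c_1\ne0$, the constraint in (1) is active, since otherwise $c_1$ could be shrunk. No subgradient of $\|W\cdot\|_1$ at $c_1$ vanishes. So the Fritz John conditions give
$$\Psi^T(\Psi c_1-u)=-(1+\delta)\lambda z$$
for some subgradient $z$ and some $\lambda\ge0$.

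Take $r=(\Psi c_1-u)/\sqrt{1+\delta}$. Then $\zeta_j=-\lambda w_j$ on $S\setminus\mathcal C$, and $|\zeta_j|\le\lambda w_j$ on $S\cap\mathcal C$. Feasibility of $c_0$ reads $\|r-Ah\|\le\|r\|$, which is the last inequality in (11). Finally $\lambda>0$, because $Ah\ne0$.

*Step 3: comparison.* Apply Lemma 3.3 with $r'=\tau r$, where $\tau>0$ is chosen so that $\|r'\|^2=\|Ah\|^2/2$. The inequality of arithmetic and geometric means gives
$$Q(h/p)^2\,Q^*(\tau\zeta)\le4\Big(\frac{Q(h/p)+Q^*(\tau\zeta)}3\Big)^3\le\|Ah\|^4\|r'\|^2.$$
Hence, by (11),
$$Q(h/p)\sqrt{Q^*(\zeta)}\le\|Ah\|^2\|r\|\le2\epsilon'\langle\zeta,h\rangle.$$
Since $\langle\zeta,h/p\rangle_p=\langle\zeta,h\rangle$ and $\|h/p\|_p\ge\|h\|$, we obtain
$$\|c_0-c_1\|/\epsilon'\le E(h/p,\zeta).$$
Rename $h/p$ as $h$. It remains to prove $E(h,\zeta)\le\Gamma_k$.

*Step 4: reduction to a plane.* By continuity we may assume $v>0$ on $S$. Scale $\zeta$ and $h$ so that $Q^*(\zeta)=1$ and $Q(h)=2\langle\zeta,h\rangle_p$. Then $E(h,\zeta)=\|h\|_p$.

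Put $a=\langle v,h\rangle_p>0$. Let $\hat h$ be the positive multiple of $(av+\zeta)_+$ with $\|\hat h\|_p=\|h\|_p$. It maximizes $\langle av+\zeta,\cdot\rangle_p$ among nonnegative vectors of that norm. Therefore
$$Q(\hat h)-2\langle\zeta,\hat h\rangle_p\le\|h\|_p^2+a^2-2\langle av+\zeta,\hat h\rangle_p\le\|h\|_p^2+a^2-2\langle av+\zeta,h\rangle_p=0,$$
so $E(\hat h,\zeta)\ge E(h,\zeta)$.

Set $p_j=0$ outside the support of $\hat h$. This does not increase $Q^*(\zeta)$, by its definition as a maximum, and it leaves the other factors of $E$ unchanged. After rescaling, we may thus assume that $h=v+\zeta>0$ and $\zeta\le\lambda\ell$ on the support of $p$, with $\langle\zeta,h\rangle_p>0$. Lemma 3.1 gives
$$E(h,\zeta)\le\Phi(m,\vartheta_0),\qquad m=\|v\|_p^2,\quad\vartheta_0=\angle(v,\zeta).$$

We check that $\vartheta(p,v)\le\vartheta_0$.

- If $\vartheta_0<\pi/2$, then $\langle\ell,v\rangle_p>0$. Also $(v-\mu\lambda\ell)_+\le|v-\mu\zeta|$ for $\mu\ge0$. Hence $\min_{\mu\le0}R\le\sin\vartheta_0$, as required.
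- If $\vartheta_0\ge\pi/2$, some $h_0=v+\mu_0\zeta$ with $\mu_0\in[0,1)$ is orthogonal to $\zeta$. It satisfies $h_0>0$ and $\langle\ell,h_0\rangle_p\ge0$. By (4), $\min_{\mu\ge0}R\ge\sin\vartheta_0$, as required.

Lemmas 3.1 and 3.4 now give $E(h,\zeta)\le\Gamma_k$. ∎

*Proof of the lower bound.* Here $Q$, $Q^*$ and $E$ are taken with $p=1$.

*Step 1: two constructions.* Let $v\in V_k$ with $\|v\|<1$. Put $G=I-vv^T$ and $\Psi=\Psi_v$.

First let $h\ne0$ be supported on $\mathcal C$. Take $c_0=h$, $u=\Psi h/2$ and $\epsilon=\|u\|$. The unique solution is $c_1=0$, so
$$\sqrt{1+\delta}\,K_k\ge2\|h\|/\sqrt{Q(h)}.\tag{12}$$

Next let $h\ge0$ and $\langle\zeta,h\rangle>0$. Suppose that, for some $\mu>0$,
$$|\zeta|\le\mu w,\qquad\zeta_j=-\mu w_j\ \text{ for }j\in\operatorname{supp}(h)\setminus\mathcal C.\tag{13}$$
Scale $h$ so that $Q(h)=2\langle\zeta,h\rangle$, and take
$$c_0=-h_{\mathcal C},\qquad c_1=h_{\mathcal C^c},\qquad u=\Psi c_1-\sqrt{1+\delta}\,G^{-1/2}\zeta,\qquad\epsilon^2=(1+\delta)Q^*(\zeta).$$
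Both $c_0$ and $c_1$ have residual norm $\epsilon$. Every feasible $c\ne c_1$ satisfies $\langle\Psi c_1-u,\Psi(c-c_1)\rangle<0$, that is, $\langle\zeta,c-c_1\rangle<0$. Hence
$$\mu\|Wc\|_1\ge-\langle\zeta,c\rangle>-\langle\zeta,c_1\rangle=\mu\|Wc_1\|_1.$$
So $c_1$ is the unique solution, and
$$\sqrt{1+\delta}\,K_k\ge E(h,\zeta).\tag{14}$$

*Step 2: rounding the profile.* Let $(n,\gamma,m)$ be allowed in the definition of $\Gamma_{k+1}$. We must show $\sqrt{1+\delta}\,K_k\ge\Phi(m,\vartheta_{n,\gamma})$. If $m\le\rho$, use (12) with $v=\sqrt m\,e_1$ and $h=e_1$.

Otherwise $n>k+1$, and $n'=\lfloor n\rfloor$ satisfies
$$\frac{k+X_\gamma}{n'+X_\gamma}\le\frac{k+X_\gamma}{n-1+X_\gamma}\le\frac{k+1+X_\gamma}{n+X_\gamma}\le\frac\rho m.\tag{15}$$
Let $v$ be the positive multiple of $(x_1,\dots,x_{n'},0,\dots,0)$ with $\|v\|^2=m$. By (15), $v\in V_k$.

For a profile, $R(\mu)^2$ is the average of $(1+\mu\ell_j/x_j)_+^2$ with weights $p_j^nx_j^2$. The index removed by rounding has the smallest ratio $\ell_j/x_j$. Thus $\vartheta:=\vartheta_{n',\gamma}\le\vartheta_{n,\gamma}$, and it suffices to reach $\Phi(m,\vartheta)$.

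If $n'=s$, use (12) with $h=v$. Otherwise we work in the first $n'$ coordinates, where $v>0$, and extend vectors by zero.

*Step 3: dual vectors.* Let $\mu_*$ minimize $\|(v+\mu\ell)_+\|$ over $\mathbb R$. If $\langle\ell,v\rangle\le0$, put $z=\ell$. Otherwise $\mu_*<0$, and we put $z=\min\{\ell,v/|\mu_*|\}$. For $\mu>0$, let
$$\zeta_\mu=\max\{\mu z,-v\},\qquad h_\mu=v+\zeta_\mu=(v+\mu z)_+.$$
These satisfy (13). Moreover $\angle(v,\zeta_\mu)\le\vartheta$, as we now check.

In the first case, $h_0=(v+\mu_*\ell)_+$ satisfies $\langle\ell,h_0\rangle=0$ and $\langle v,h_0\rangle=\|h_0\|^2$. Thus $\angle(v,h_0)=\vartheta-\pi/2$. Since $\langle\zeta_\mu,h_0\rangle\ge\mu\langle\ell,h_0\rangle=0$, the triangle inequality for angles gives the bound.

In the second case, $v+\mu_*z=(v+\mu_*\ell)_+$ has norm $\|v\|\sin\vartheta$. So $\angle(v,z)\le\vartheta<\pi/2$. The bound follows from $\langle v,\zeta_\mu\rangle\ge\mu\langle v,z\rangle$ and $\|\zeta_\mu\|\le\mu\|z\|$.

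*Step 4: choosing $\mu$.* Let $\alpha_\mu$ and $\psi_\mu$ be the angles of Lemma 3.1(3) for $(h_\mu,\zeta_\mu)$. They are continuous in $\mu$, and $\alpha_\mu\le\alpha:=\alpha(m,\vartheta)$. As $\mu\to0$ we have $\psi_\mu\to0$, while $\alpha_\mu$ is eventually a positive constant.

Fix $\psi\in(0,\pi/2]$ with $\cos(\alpha-\psi)>0$. If $\psi_\mu=\min\{\psi,\alpha_\mu\}$ for some $\mu$, then
$$E(h_\mu,\zeta_\mu)=2\cos(\alpha_\mu-\psi_\mu)L(\psi_\mu)\ge2\cos(\alpha-\psi)L(\psi),$$
and we use (14).

Otherwise $\psi_\mu<\psi$ for all $\mu$. For large $\mu$, the vector $h_\mu$ is supported on $\mathcal C$, and (12) gives the lower bound $2L(\psi_\mu)\ge2L(\psi)$.

Taking the supremum over $\psi$ yields $\sqrt{1+\delta}\,K_k\ge\Phi(m,\vartheta)$. ∎

### 3.3. The recovery threshold

Define
$$\varphi(z)=\begin{cases}(\rho+2z)_+,&z\le1-\rho,\\[2pt]1+\dfrac{z^2}{1-\rho},&z\ge1-\rho,\end{cases}
\qquad D=\min_{\lambda\ge0}\sum_{j=1}^P\varphi(\lambda\ell_j).$$
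This resembles the statistical dimension formulas for Gaussian matrices [16], although nothing here is random.

**Corollary 3.1.** *$\Gamma_k<\infty$ if and only if $k>D$. Hence $\delta_k\le\delta$ guarantees (2) if $k>D+1$. If $k\le D-1$, exact recovery fails at $\epsilon=0$ for some matrix with $\delta_k\le\delta$.*

*Proof.* The value $\varphi(z)$ is the positive part of $\max_{x\ge1}\{2zx+\rho x^2-(x^2-1)\}$, and the maximizer is $\max\{1,z/(1-\rho)\}$. So every profile and every $\lambda\ge0$ satisfy
$$2\lambda\langle\ell,x\rangle_{p^n}+\rho(n+X_\gamma)-X_\gamma\le\sum_j\varphi(\lambda\ell_j).\tag{16}$$

Suppose $\Gamma_k=\infty$. By Lemma 3.1, a maximizing sequence has $m\to1$ and $\limsup\vartheta_{n,\gamma}\le\pi/2$. Since $\rho<1$, the constraint in (5) keeps $\gamma$ bounded. A limit profile satisfies
$$k+X_\gamma\le\rho(n+X_\gamma),\qquad\langle\ell,x\rangle_{p^n}\ge0.\tag{17}$$
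Indeed, a negative inner product would keep the angles of nearby profiles uniformly above $\pi/2$. Now (16) gives $D\ge k$.

Conversely, suppose $D\ge k$. Let $\lambda$ attain $D$, and put $\gamma=\lambda/(1-\rho)$. Let $n_-$ and $n_+$ count the indices with $\rho+2\lambda\ell_j>0$ and $\rho+2\lambda\ell_j\ge0$, respectively. Equality holds in (16) for all $n\in[n_-,n_+]$.

The right and left derivatives of $\sum_j\varphi(\lambda\ell_j)$ equal $2\langle\ell,x\rangle_{p^n}$ at $n=n_-$ and $n=n_+$. By minimality, some $n$ in this interval has $\langle\ell,x\rangle_{p^n}\ge0$ and $\lambda\langle\ell,x\rangle_{p^n}=0$. So (17) holds, and $\Gamma_k\ge\sup_m\Phi(m,\pi/2)=\infty$.

Finally, let $k+1\le D$. Apply (15) with $m=1$ to a profile satisfying (17) at order $k+1$. This gives a unit vector $v\in V_k$ with $\langle\ell,v\rangle\ge0$. Under $\Psi_v$, the vector $v_{\mathcal C^c}$ has the same data as $c_0=-v_{\mathcal C}$, and its weighted norm is no larger. ∎

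A published RIC estimate transfers the bound to PC expansions.

**Corollary 3.2.** *Let $\Psi$ consist of $N$ independent uniform samples of an orthonormal Legendre basis of total degree at most $q$. Let $k$ be an integer with $D+1<k\le P$. There are absolute constants $C_0,C_1>0$ such that, if*
$$N\ge C_0\,3^q\delta^{-2}k\log^2(3^qk\delta^{-2})\log(eP),$$
*then, with probability at least $1-2\exp(-C_1\delta^2N/(3^qk))$, inequality (2) holds with $K=\Gamma_{k-1}/\sqrt{(1+\delta)N}$.*

*Proof.* The basis satisfies $\|\psi_j\|_\infty^2\le3^q$ [1]. By [17, Theorem 2.3], this sample size gives $\delta_k(\Psi/\sqrt N)\le\delta$ with the stated probability. Apply Theorem 3.1. ∎

## 4. Examples

### 4.1. Case I: Weights with a bounded ratio

As in [3], suppose that only the extreme weights are known:
$$\max_{\mathcal C}w_j\le\omega\min_{\mathcal C^c}w_j.\tag{18}$$
For $t>0$, set
$$\delta_*=\begin{cases}\dfrac t{2+2\omega-t},&t\le\dfrac{2+2\omega}{2+\omega},\\[8pt]\sqrt{\dfrac{t-1}{t-1+\omega^2}},&\text{otherwise},\end{cases}
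\qquad\kappa=\max\Big\{\frac1\omega,\frac{\delta_*}{1-\delta_*}\Big\}^{1/2}.$$

**Corollary 4.1.** *The least constant for which (18) and $\delta_{\lceil ts\rceil+1}\le\delta$ imply (2), for all $s$ and $P$, is*
$$K=\frac1{\sqrt{1+\delta}}\sup\Phi(m,\vartheta),\qquad\cos\vartheta=\frac{\omega a-y}{\sqrt{(a^2+y)(\omega^2+y)}}.\tag{19}$$
*The supremum is over $a\ge1$, $y\ge0$ and $0\le m<1$ with $m(t+a^2-1)\le\rho(a^2+y)$. It is finite exactly when $\delta<\delta_*$, and*
$$K\sim\frac\beta\kappa\cdot\frac{\sqrt{1+\delta}}{1-\delta/\delta_*}\qquad\text{as }\delta\uparrow\delta_*.\tag{20}$$

*Proof.* By (3), increasing $\ell$ entrywise does not increase $\vartheta(p,v)$. So Lemma 3.4 shows that, under (18), $\Gamma_k$ is largest for the weights $\omega$ on $\mathcal C$ and $1$ elsewhere.

For these weights, a profile has $x=a$ on $\mathcal C$ and $n=s(1+y)$. The projection of $x$ onto $\ell^\perp$ is nonnegative on the support of $p^n$. Hence $\vartheta_{n,\gamma}=\angle(x,\ell)$, which is the angle in (19).

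The upper bound of Theorem 3.1 now shows that (19) is a valid constant. Any $(a,y,m)$ satisfying the constraint strictly is allowed at order $\lceil ts\rceil+2$ when $s$ and $P$ are large. So the lower bound shows that (19) is the least one.

Put $\rho_*=2\delta_*/(1+\delta_*)$ and $\varrho=(t+a^2-1)/(a^2+y)$. The quadratic
$$f(a)=t+a^2-1-\rho_*(a^2+\omega a)$$
is strictly convex. Its minimum on $[1,\infty)$ is $0$, attained at $a_*=\omega\kappa^2$. Moreover,
$$\cos\vartheta=\sqrt{\frac{a^2+y}{\omega^2+y}}\left(\frac\varrho{\rho_*}-1-\frac{f(a)}{\rho_*(a^2+y)}\right).\tag{21}$$
At $(a,y)=(a_*,\omega a_*)$ we have $\varrho=\rho_*$ and $\vartheta=\pi/2$, and the square root equals $\kappa$. Thus $K=\infty$ for $\delta\ge\delta_*$.

For $\delta<\delta_*$, put
$$\Delta=1-\frac\rho{\rho_*}=\frac{1-\delta/\delta_*}{1+\delta}.$$
Choose $a=a_*$, and choose $y$ so that $\varrho=\rho$. Then every $m<1$ is allowed, and $\cos\vartheta\sim-\kappa\Delta$ as $\Delta\to0$. Lemma 3.1(2) gives the lower estimate in (20).

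For the upper estimate, let $\Delta\to0$ along allowed points at which $\Delta\Phi$ is bounded away from zero. Lemma 3.1(1) gives $1-m=O(\Delta^2)$, so
$$\varrho/\rho_*-1\le-\Delta+O(\Delta^2).$$
Hence eventually $\vartheta>\pi/2$, and Lemma 3.1(2) forces $\cos\vartheta\to0$.

The inequality $\varrho\le\rho_*$ means $y-\omega a\ge f(a)/\rho_*$, so $a^2=O(1+y)$. If $y\to\infty$, then $\cos\vartheta$ would stay away from zero. So $a$ and $y$ are bounded, $y-\omega a\to0$, and $a\to a_*$.

Now (21) gives $|\cos\vartheta|\ge(\kappa-o(1))\Delta$, and Lemma 3.1(2) completes the proof of (20). The supremum in (19) is nondecreasing in $\delta$, so it is finite for all $\delta<\delta_*$. ∎

For $\omega=1$, the thresholds $\delta_*$ are those of [4, 5]. For $t\ge4/3$, the constant of [4, Theorem 2.1] is $2\sqrt{2(1+\delta)}/(1-\delta/\delta_*)$. At $t=2$ and near the threshold, it is about $3.70/(1-\sqrt2\,\delta)$, whereas (20) is about $0.253/(1-\sqrt2\,\delta)$.

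**Remark 4.1** (Optimality conditions are needed). Take the profile used for the lower estimate in (20), now with $\|v\|=1$. It is realizable for large $s$ after an arbitrarily small increase of $y$. On its support, let $h\ge0$ be the projection of $v$ onto $\ell^\perp$. Then $\|\Psi_vh\|=\sqrt{1+\delta}\,|\cos\vartheta|\,\|h\|$.

The vectors $c_0=-h_{\mathcal C}$ and $c=h_{\mathcal C^c}$ have equal weighted norms. Both are feasible for $u=\Psi_v(c_0+c)/2$ and $\epsilon=\|\Psi_vh\|/2$. So any constant derived only from feasibility and comparison of objective values is at least $(2-o(1))/(\kappa\Delta\sqrt{1+\delta})$. This exceeds (20) by the factor $2/\beta\approx6.66$, for every $t$ and $\omega$.

**Remark 4.2** (The condition $\delta_{3s}+3\delta_{4s}<2$). Under (18), choosing $\lambda=\rho/(2\min_{\mathcal C^c}w_j)$ gives $D\le s\varphi(\rho\omega/2)$. Equality holds for the weights $\omega$ and $1$ when $P$ is large.

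The condition of [3] implies $\delta_{3s}<1/2$. For $\delta<1/2$ and $\omega\le\sqrt3$ we have $D<2s\le3s-1$, so Corollary 3.1 yields the conclusion of [3, Theorem 3.1].

Some bound on $\omega$ is necessary. For $\omega=4$, $\delta=0.45$ and large $P$, we have $D>5s$. Recovery then fails for a matrix with $\delta_{4s}\le0.45$.

### 4.2. Case II: Linearly growing weights

Suppose the coefficients are expected to decay like $1/j$. Take $w_j=j$, $\mathcal C=\{1,\dots,s\}$ and $\delta\le1/2$. For $\lambda=\rho/(\sqrt8\,s)$ we have $\lambda s\le1-\rho$, and so
$$D\le\rho s+\lambda s(s+1)+\int_s^\infty(\rho-2\lambda z)_+\,dz\le\sqrt2\,\rho s+\tfrac14.$$
Thus $\delta_k\le1/2$ guarantees stable recovery once $k\ge0.95s+2$. For large $s$, this order is below the sparsity.

By Corollary 4.1, a condition based only on the ratio in (18) needs an order of about $4s/3$. The conditions of [9, 10] always need an order above $s$.

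## 5. Conclusion

We determined the optimal constant in the recovery bound of [3], for arbitrary positive weights, supports and orders, up to a shift of one in the order. The proof compares a general matrix with a rank-one perturbation of the identity, on the error and the dual vector simultaneously.

The shift remains. In the special cases where [4, 5, 8] give sharp thresholds, they do so without it. As in [3], $c_0$ is supported on $\mathcal C$, and any truncation error is included in $\epsilon$. Optimality refers to all matrices with the given RIC, with no limit on the number of rows, so particular PC matrices may perform better.
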